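\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hx}{\hat{x}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}

\title{Asynchronous Coordinate Updates and Separable Lyapunov Functions:\\
ARock Beyond Hilbert Space and a Randomized Chazan--Miranker Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which fixed-point iterations can be run asynchronously? The classical answer is contractions in a weighted maximum norm. The ARock algorithm of Peng, Xu, Yan, and Yin added operators that are nonexpansive in a Hilbert norm. We show that the property of the Hilbert norm that matters is separability.

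ARock, unchanged and with inconsistent reads, inherits the descent inequality of every separable convex Lyapunov function of the operator. No smoothness or Lipschitz condition is needed. In finite dimension, it converges with probability one for every operator that has a fixed point and is nonexpansive in an $\ell^q$ sum of arbitrary block norms, $1\le q\le\infty$. If coordinates are drawn uniformly and a read misses at most $\kappa$ updates of each one, the exact step size threshold for this class is $\kappa^\kappa/(\kappa+1)^{\kappa+1}$. As applications, we obtain asynchronous EM and Bregman proximal gradient methods with $O(1/K)$ rates.

We also prove converse theorems for the classical asynchronous iteration with random coordinates and unbiased delays. A linear iteration with matrix $M$ is stable under all such delays if some diagonal scaling of $M$ has spectral norm below one, and can be made to diverge if the infimum of these norms exceeds one. For continuous maps on compact sets, the worst-case residual of the unrelaxed iteration equals the best bound that separable Lyapunov functions certify.
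\end{abstract}

\section{Introduction}
Large fixed-point problems are solved by many processors at once, and much of the running time can be lost in waiting for the slowest of them. An asynchronous method lets each processor continue with the data it has. The price is that a convergent iteration may stop converging. The basic question of the subject is therefore which operators tolerate asynchrony.

For deterministic schedules with arbitrary delays, the answer is known. Chazan and Miranker \cite{CM} proved that a linear iteration converges under all such schedules exactly when it is a contraction in a weighted maximum norm. Peng, Xu, Yan, and Yin \cite{PXYY} showed that random coordinate selection admits a different class, the nonexpansive operators of a Hilbert space. They point out that this class does not contain the classical one. Neither class covers nonlinear maps that are nonexpansive only in $\ell^1$, or iterations whose natural measure of progress is an entropy. This paper gives one condition that covers all of these, and shows in what sense it is necessary.

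Let $E_1,\ldots,E_m$ be real normed spaces, let $C_i\subseteq E_i$ be convex, and put $C:=C_1\times\cdots\times C_m$. Given $T=(T_1,\ldots,T_m):C\to C$, we look for $x^*\in C$ with $x^*=Tx^*$. We write $S:=I-T$. With a constant step size $\eta>0$, the $k$th update of ARock changes only the coordinate $i_k$:
\begin{equation}\label{eq:arock}
x^{k+1}_{i_k}=x^k_{i_k}+\gamma_{i_k}\big(T_{i_k}\hx^k-\hx^k_{i_k}\big),\qquad \gamma_i:=\frac{\eta}{mp_i}.
\end{equation}
Here $x^k$ is the content of the shared memory when the update is written, and $\hx^k$ is the vector that the agent read earlier.

\begin{algorithm}[H]
\caption{ARock \cite{PXYY}}
\KwIn{$x^0\in C$, $\eta>0$, positive probabilities $p_1,\ldots,p_m$}
\ForEach{agent, repeatedly and without waiting for the others}{
read the shared vector, obtaining $\hx$\;
draw an index $i$ with probability $p_i$\;
add $\gamma_i(T_i\hx-\hx_i)$ to the shared coordinate $x_i$\;}
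\end{algorithm}

Each $\hx_i^k$ is a value that coordinate $i$ held at some time, possibly a different time for each $i$. The \emph{lag} $\ell_i(k)$ is the number of updates of coordinate $i$ between that time and time $k$. We assume that all lags are at most $\kappa$ and, as in \cite{PXYY}, that $i_k$ is independent of the past and of the read (Assumption~\ref{as:main}). The delay bound $\tau$ of \cite{PXYY} counts the updates of all coordinates together, so one may always take $\kappa=\tau$. Define
\[
\theta_\kappa:=\frac{\kappa^\kappa}{(\kappa+1)^{\kappa+1}},\qquad \eta^*:=m\,p_{\min}\,\theta_\kappa,\qquad p_{\min}:=\min_ip_i .
\]
Thus $\theta_0=1$, $\theta_1=1/4$, and $\theta_\kappa>1/(e(\kappa+1))$. The norms we consider are
\begin{equation}\label{eq:norm}
\|x\|_q:=\Big(\sum_{i=1}^m\|x_i\|^q\Big)^{1/q}\quad(1\le q<\infty),\qquad \|x\|_\infty:=\max_i\|x_i\|.
\end{equation}
The norms on the $E_i$ are arbitrary, so weighted norms are included. The following statement summarizes Theorems~\ref{thm:fund}--\ref{thm:sharp}.

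\begin{theorem}[Convergence and exact step size]\label{thm:short}
Let $(x^k)$ be generated by ARock under Assumption~\ref{as:main}.
\begin{enumerate}
\item[(i)] Let $\Phi(x)=\sum_i\phi_i(x_i)$ with convex $\phi_i\ge0$, and suppose that $\Phi(Tx)\le\Phi(x)$ on $C$. If $\eta\le\eta^*$, then the iterates stay in $C$ and
\[
\sum_{k\ge0}\EE\big[\Phi(\hx^k)-\Phi(T\hx^k)\big]\le\frac m\eta\,\Phi(x^0).
\]
If $\Phi(Tx)\le c\,\Phi(x)$ with $c<1$, then $\EE\,\Phi(x^k)\to0$ at a linear rate.
\item[(ii)] Let the $E_i$ be finite dimensional and the $C_i$ closed. Suppose that $T$ has a fixed point and is nonexpansive in $\|\cdot\|_q$ for some $q\in[1,\infty]$. If $\eta<\eta^*$, then $x^k$ converges to a fixed point with probability one.
\item[(iii)] For every $q$, $m$, $(p_i)$, and $\kappa$, the conclusion of (ii) can fail at every step size $\eta>\eta^*$.
\end{enumerate}
\end{theorem}

\subsection{On separability}
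The usual analysis treats $\hx^k-x^k$ as an error and absorbs it by expanding a square. Without an inner product there is no square to expand. We look instead at a single coordinate, which receives the values $T_i\hx^k$ and returns the values $\hx^k_i$. If $\gamma_i\le\theta_\kappa$, each value returned is an average of the initial value and the values received. Since \eqref{eq:arock} subtracts what was read, no value received is used with total weight above one in the later updates of that coordinate. By Jensen's inequality, the coordinate therefore cannot increase the total of \emph{any} convex function, beyond a term due to the initial value. Random selection is needed only to add these $m$ inequalities at a common point $\hx^k$. That addition is where separability enters.

\subsection{On necessity}
Chazan and Miranker studied the iteration that writes $T_i\hx^k$ into memory. With uniformly random coordinates and a relaxation parameter $\eta\in(0,1]$, it reads
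\begin{equation}\label{eq:classic}
x^{k+1}_{i_k}=(1-\eta)\,x^k_{i_k}+\eta\,T_{i_k}\hx^k,\qquad \hx^k_j=x_j^{k-d_j(k)} .
\end{equation}
Here nothing stops a schedule from reading one stored state far more often than the others. We call the delays \emph{unbiased} if each stored state of each coordinate is read at most once on average (Definition~\ref{def:unbiased}). Bounded i.i.d.\ delay vectors are unbiased. For a real matrix $M$, let
\[
\sigma(M):=\inf\{\|DMD^{-1}\|_2:\ D\text{ positive diagonal}\}.
\]
The Chazan--Miranker condition is that the spectral radius of $|M|$ be less than one, and this radius is the same infimum taken in the norm $\|\cdot\|_\infty$. For an orthogonal Hadamard matrix it equals $\sqrt m$, whereas $\sigma(M)=1$. The next statement summarizes Theorems~\ref{thm:CM} and~\ref{thm:dual}.

\begin{theorem}[Necessary conditions]\label{thm:short2}
Consider iteration \eqref{eq:classic}.
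\begin{enumerate}
\item[(i)] Let $Tx=Mx$ on $\RR^m$. If $\sigma(M)<1$, the iteration converges under all unbiased delays. If $\sigma(M)>1$, then for every $\eta\in(0,1]$ some unbiased delays make its mean grow exponentially.
\item[(ii)] Let $T$ be continuous on a product of compact metric spaces, and let $\eta=1$. The mean residual tends to zero uniformly over unbiased delays, with time measured in units of $m+\tau$, if and only if for every $\varepsilon>0$ some continuous separable $\Phi$ satisfies
\[
\Phi(Tx)\le\Phi(x)-\dist(x,Tx)+\varepsilon\qquad\text{for all }x.
\]
\end{enumerate}
\end{theorem}

For linear operators, then, the Euclidean hypothesis of \cite{PXYY}, taken up to a rescaling of the coordinates, is the randomized counterpart of the Chazan--Miranker condition. For nonlinear operators the counterpart is a sum-separable Lyapunov function.

\subsection{Related work}
\textbf{Maximum norms.} Baudet \cite{Baudet} and Bertsekas \cite{Bertsekas} extended the sufficiency part of \cite{CM} to nonlinear maps. Tsitsiklis \cite{Tsitsiklis} proved a converse in terms of Lyapunov functions whose level sets are Cartesian products. Tseng, Bertsekas, and Tsitsiklis \cite{TBT} treated maps that are nonexpansive in the maximum norm, under bounded delays and an additional hypothesis. Strikwerda \cite{Strikwerda} studied convergence in the mean of linear iterations under random schedules.

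\textbf{Hilbert norms.} Random coordinate updates without delay were analyzed by Combettes and Pesquet \cite{CP}. After \cite{PXYY}, Hannah and Yin \cite{HY} allowed unbounded delays, and Feyzmahdavian and Johansson \cite{FJ} proved near-linear speedup for $\tau=o(m)$ when $T$ is pseudo-contractive. Wu, Liu, Magn\'usson, and Johansson \cite{DEGAS} showed that \eqref{eq:classic} with consistent reads needs no delay-dependent parameter. Carson and Ma \cite{CarsonMa} recently gave rates for positive definite linear systems. All of these analyses use an inner product.

\textbf{Other geometries.} Nonexpansive maps in non-Euclidean norms have been treated in continuous time \cite{BS} and by stochastic approximation with vanishing step sizes \cite{ABB,BC}. The Bregman proximal gradient method of \cite{BBT} has serial coordinate versions \cite{Gao}. The closest asynchronous work is by Chraibi, Iutzeler, Malick, and Rogozin \cite{CIMR}, who also average in the mirror variable. Their method distributes the terms of a finite sum, exchanges whole vectors with a central machine, and converges under unbounded delays. Ours distributes coordinates, allows inconsistent reads, and has a rate.

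\textbf{Tools.} The constant $\theta_\kappa$ and the positivity argument in Lemma~\ref{lem:avg} come from the oscillation theory of delay difference equations \cite{GL}. The numbering of updates in Remark~\ref{rem:draw} is that of \cite{LPL}. In robust control, diagonal scaling is known to be exact against general time-varying perturbations \cite{MT,Shamma}. Our proof of Theorem~\ref{thm:CM} starts with the same kind of separation argument, and then realizes the perturbation by delays alone. The duality in Theorem~\ref{thm:dual} parallels that of ergodic optimization \cite{Jenkinson}.

\subsection{Contributions}
\begin{itemize}
\item We prove a supermartingale inequality for ARock that holds for all separable convex functions at once. Its step size is independent of the function and of the operator.
\item We prove almost sure convergence in all the norms \eqref{eq:norm}, including those that are neither smooth nor strictly convex, and we find the exact step size threshold.
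\item We show that under a nonseparable norm ARock can be unbounded at every step size, even with one agent.
\item We characterize the operators that tolerate unbiased delays in \eqref{eq:classic}.
\end{itemize}
These results have three limits. Convergence of the iterates in Theorem~\ref{thm:short}(ii) is proved in finite dimension. The threshold $\eta^*$ is exact for the whole class of norms, and Hilbert norms can allow larger steps \cite{PXYY,FJ}. Finally, Theorem~\ref{thm:short2} concerns \eqref{eq:classic}, not \eqref{eq:arock}, and does not decide the boundary case $\sigma(M)=1$.

\subsection{Notation and definitions}
A function $\Phi$ on a product set is \emph{separable} if $\Phi(x)=\sum_i\phi_i(x_i)$. We call it \emph{separable convex} if each $\phi_i:C_i\to[0,\infty)$ is convex. An operator is \emph{nonexpansive} if it is $1$-Lipschitz, and $\Fix T$ is its set of fixed points. ``Almost surely'' is abbreviated ``a.s.'' Initial data are deterministic, so every iterate takes finitely many values and all expectations exist. We often use the following \emph{relaxation identity}: for $\alpha\in(0,1]$, ARock applied to $T$ with step $\eta$ generates the same sequence as ARock applied to $(1-\alpha)I+\alpha T$ with step $\eta/\alpha$.

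\section{Applications}
In this section the coordinates are scalars, $p_i=1/m$, and $\eta<\theta_\kappa$.

\subsection{Order-preserving maps}
Let $T:\RR^m\to\RR^m$ preserve the coordinatewise order. By \cite{CT}, $T$ is nonexpansive in $\ell^1$ if it preserves $\sum_ix_i$, and in $\ell^\infty$ if it commutes with adding a constant to all coordinates. The first class includes monotone conservative difference schemes. The second includes the operators of undiscounted dynamic programming. In both cases ARock converges a.s.\ whenever a fixed point exists.

No change of inner product reduces these cases to \cite{PXYY}. For instance, $Tx=(\max\{s,0\},\min\{s,0\})$ with $s=x_1+x_2$ belongs to the first class. Its two linear pieces are projections with the same kernel and different ranges, so they cannot both be orthogonal.

\subsection{The EM algorithm for Poisson data}
Let $A=(a_{ji})$ be a nonnegative matrix with unit column sums and no zero row, and let $b$ be a positive vector. The EM, or Richardson--Lucy, algorithm minimizes $f(x)=\sum_j[(Ax)_j-b_j\log(Ax)_j]$ over $x\ge0$ by iterating
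\[
T_ix=x_i\sum_j\frac{a_{ji}b_j}{(Ax)_j},\qquad C=(0,\infty)^m .
\]
For a minimizer $x^*$, let $\Phi(x)=\sum_i[x_i^*\log(x_i^*/x_i)-x_i^*+x_i]$. The classical analysis \cite{VSK} rests on the inequality $\Phi(x)-\Phi(Tx)\ge f(x)-f(x^*)$. Theorem~\ref{thm:fund} shows that the asynchronous iterates remain positive and that
\[
\EE f\Big(\frac1K\sum_{k<K}\hx^k\Big)-f(x^*)\le\frac{m\,\Phi(x^0)}{\eta K}.
\]

\subsection{Minimize relatively smooth $+$ nonsmooth functions}
Consider $F=f+g$ in the setting of \cite{BBT}, with a separable Legendre kernel $h$ and Bregman distance $D_h$. Thus $f$ and $g$ are convex, $f$ is differentiable and $Lh-f$ is convex on $\operatorname{int}\operatorname{dom}h$, and
\[
u^+:=\arg\min_v\ \big\{g(v)+\langle\nabla f(u),v\rangle+LD_h(v,u)\big\}
\]
is well defined in $\operatorname{int}\operatorname{dom}h$. For a minimizer $u^*\in\operatorname{dom}h$, \cite[Lemma 5]{BBT} gives
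\[
F(u^+)-F(u^*)\le L\big(D_h(u^*,u)-D_h(u^*,u^+)\big).
\]
Store the mirror variable $x=\nabla h(u)$, and set $Tx=\nabla h(u^+)$ on $C=\operatorname{int}\operatorname{dom}h^*$. In this variable, $D_h(u^*,u)=h(u^*)+h^*(x)-\langle u^*,x\rangle$ is separable convex. Let $\bar u$ be the point $u^+$ computed from $\hx^k$ at a uniformly random $k<K$. Theorem~\ref{thm:fund} gives
\[
\EE F(\bar u)-F(u^*)\le\frac{mL\,D_h(u^*,u^0)}{\eta K}.
\]
The kernel need not be strongly convex, and $\nabla f$ need not be Lipschitz. When $g$ is separable, an update needs one partial derivative of $f$.

\section{Convergence}
We prove the basic inequality in Subsection~\ref{sec:fund}, convergence of the iterates in Subsection~\ref{sec:as}, and a linear rate in Subsection~\ref{sec:lin}.

\subsection{Fundamental inequality}\label{sec:fund}
Let $\cF_k$ be generated by $i_0,\ldots,i_{k-1}$ and by the lags of the reads $\hx^0,\ldots,\hx^k$.

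\begin{assumption}\label{as:main}
For all $i$ and $k$, we have $\ell_i(k)\le\kappa$ and $\Prob(i_k=i\mid\cF_k)=p_i>0$.
\end{assumption}

In particular, the lags may be chosen by an adversary who sees the past. The first lemma describes one coordinate, with time counted in its own updates.

\begin{lemma}\label{lem:avg}
Let $0<\gamma\le\theta_\kappa$, and let $0\le d_n\le\min\{\kappa,n\}$ be integers. Suppose that
\begin{equation}\label{eq:scalar}
y_{n+1}=y_n+\gamma\,(t_n-y_{n-d_n}),\qquad n\ge0,
\end{equation}
in a real vector space. Then $y_n=w_ny_0+\sum_{j<n}w_{n,j}t_j$, where the weights are nonnegative, sum to one, and depend only on $\gamma$ and $(d_n)$. If $\gamma<1$, then also:
\begin{enumerate}
\item[(a)] $w_{n,j}\ge\gamma\lambda^{n-1-j}$, where $\lambda>0$ depends only on $\gamma$ and $\kappa$;
\item[(b)] for $\kappa\le s\le n$, the terms other than $t_{n-s},\ldots,t_{n-1}$ have total weight at most $2(1-\gamma)^{s-\kappa}$.
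\end{enumerate}
\end{lemma}

\begin{proof}
The representation follows from linearity, and the weights sum to one because constant sequences solve \eqref{eq:scalar}. If $\kappa=0$, they are $w_n=(1-\gamma)^n$ and $w_{n,j}=\gamma(1-\gamma)^{n-1-j}$.

Let $\kappa\ge1$ and $\lambda=\kappa/(\kappa+1)$, so that $\gamma\le(1-\lambda)\lambda^\kappa$. Fix $j$ and put $u_n=w_{n,j}$. Then $u_n=0$ for $n\le j$, $u_{j+1}=\gamma$, and $u_{n+1}=u_n-\gamma u_{n-d_n}$ for $n>j$. We claim that $u_{n+1}\ge\lambda u_n\ge0$ for all $n$. This is clear for $n\le j$. If it holds for all indices below some $n>j$, then $u_{n-d_n}\le\lambda^{-\kappa}u_n$, and so
\[
u_{n+1}\ge(1-\gamma\lambda^{-\kappa})u_n\ge\lambda u_n .
\]
This proves the claim and (a). It follows that $u_n$ is nonincreasing for $n>j$, and hence that $u_{n+1}\le(1-\gamma)u_n$ for $n>j+\kappa$. Thus $w_{n,j}\le\gamma(1-\gamma)^{n-1-j-\kappa}$ whenever the exponent is nonnegative. The same induction, started from $w_0=1$, gives $0\le w_n\le(1-\gamma)^n$. Summing these bounds proves (b).
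\end{proof}

\begin{theorem}[Fundamental inequality]\label{thm:fund}
Let $T:C\to C$ be any map, let $\Phi$ be separable convex, and let $\eta\le\eta^*$. Then $x^k,\hx^k\in C$ for all $k$. There are $\cF_k$-measurable $V^k\ge\Phi(x^k)$, with $V^0=\Phi(x^0)$, such that on every outcome
\begin{equation}\label{eq:path}
V^{k+1}+\gamma_{i_k}\big[\phi_{i_k}(\hx^k_{i_k})-\phi_{i_k}(T_{i_k}\hx^k)\big]\le V^k .
\end{equation}
Consequently,
\begin{equation}\label{eq:super}
\EE(V^{k+1}\mid\cF_k)+\frac\eta m\big[\Phi(\hx^k)-\Phi(T\hx^k)\big]\le V^k,
\end{equation}
and for every $K$,
\begin{equation}\label{eq:sum}
\sum_{k<K}\EE\big[\Phi(\hx^k)-\Phi(T\hx^k)\big]\le\frac m\eta\,\Phi(x^0).
\end{equation}
\end{theorem}

\begin{proof}
The successive values of coordinate $i$ satisfy \eqref{eq:scalar} with $\gamma=\gamma_i\le\theta_\kappa$. The inputs $t_n$ are the values $T_i\hx^k$ at the times when $i_k=i$. By Lemma~\ref{lem:avg} and induction on $k$, all values of this coordinate lie in $C_i$.

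We run a second copy of the iteration on real numbers, with the same draws and the same lags:
\begin{equation}\label{eq:shadow}
v^0_i=\phi_i(x^0_i),\qquad v^{k+1}_{i_k}=v^k_{i_k}+\gamma_{i_k}\big(\phi_{i_k}(T_{i_k}\hx^k)-\hat v^k_{i_k}\big).
\end{equation}
By Lemma~\ref{lem:avg}, $x^k_i$ is a convex combination of $x_i^0$ and the inputs of coordinate $i$, and $v^k_i$ is the same combination of their images under $\phi_i$. Jensen's inequality gives $\phi_i(x^k_i)\le v^k_i$ for all $k$, and hence $\phi_i(\hx^k_i)\le\hat v^k_i$. Put $V^k=\sum_iv_i^k$. Then \eqref{eq:path} follows from \eqref{eq:shadow}. Since $p_i\gamma_i=\eta/m$, taking the conditional expectation gives \eqref{eq:super}. Summing over $k$ and using $V^K\ge0$ gives \eqref{eq:sum}.
\end{proof}

\begin{remark}[Speedup]
Let $p_i=1/m$, and suppose only that reads are at most $\tau$ updates old. Given $K$ and $\delta\in(0,1)$, put $\kappa=\lceil\max\{e^2\tau/m,\log(K/\delta)\}\rceil$. A lag above $\kappa$ requires $\kappa+1$ equal indices among $\tau$ consecutive draws. Before time $K$ this has probability at most $K\binom\tau\kappa m^{-\kappa}\le Ke^{-\kappa}\le\delta$. The first read with such a lag occurs at a stopping time, and \eqref{eq:sum} holds for the sum stopped there. With $\eta=\theta_\kappa$, the factor $m/\eta$ is $O(\tau+m+m\log(K/\delta))$, compared with $m$ for one agent. So delays up to order $m$ cost only a logarithmic factor in this bound.
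\end{remark}

\begin{remark}[Delays that depend on the coordinate]\label{rem:draw}
Suppose that each agent finishes reading before it draws its index, that every update is eventually written, and that lags are at most $\kappa$. Then \eqref{eq:sum} holds even if computing times depend on the index drawn, provided that updates are numbered in the order of their draws. To see this, delete all updates numbered $K$ or higher. They are written after the first $K$ reads are complete, so those reads do not change and their lags do not increase. Sum \eqref{eq:path} over the remaining updates in the order of writing. This gives $\sum_{k<K}\gamma_{i_k}[\phi_{i_k}(\hx^k_{i_k})-\phi_{i_k}(T_{i_k}\hx^k)]\le\Phi(x^0)$, and the sum does not depend on the order. In the order of the draws, $i_k$ is independent of $\hx^k$, so we may take expectations.
\end{remark}

\subsection{Almost sure convergence}\label{sec:as}
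If a norm is not strictly convex, the distance to a fixed point may stay constant while the iterates move. Inequality \eqref{eq:super} then says nothing about the residual. For $q<\infty$ we overcome this by using \eqref{eq:path} for the distances to \emph{all} points, fixed or not.

\begin{lemma}\label{lem:order}
Let $1\le q<\infty$ and $\alpha\in(0,1)$. Let $T$ be nonexpansive in a norm $\|\cdot\|$, and put $A=(1-\alpha)I+\alpha T$. Suppose that a compactly supported probability measure $\mu$ on $C$ satisfies
\begin{equation}\label{eq:order}
\int\|x-y\|^q\,d\mu(x)\le\int\|Ax-y\|^q\,d\mu(x)\qquad\text{for all }y\in C .
\end{equation}
Then $\mu$ is supported on $\Fix T$.
\end{lemma}

\begin{proof}
By convexity, the continuous function
\[
G(x,y):=(1-\alpha)\|x-y\|^q+\alpha\|Tx-y\|^q-\|Ax-y\|^q
\]
is nonnegative. Together with \eqref{eq:order}, this gives $\int\|Ax-y\|^qd\mu\le\int\|Tx-y\|^qd\mu$ for all $y\in C$. Let $X$ and $Y$ be independent with law $\mu$. We apply these two inequalities to one variable at a time, and then use nonexpansiveness:
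\begin{align*}
\EE\|X-Y\|^q&\le\EE\|X-AY\|^q\le\EE\|AX-AY\|^q\\
&\le\EE\|TX-AY\|^q\le\EE\|TX-TY\|^q\le\EE\|X-Y\|^q .
\end{align*}
All terms are therefore equal, and so $\EE\,G(X,AY)=0$. By continuity, $G(x,Ay)=0$ for all $x,y$ in the support of $\mu$. Taking $y=x$ gives $[(1-\alpha)\alpha^q+\alpha(1-\alpha)^q]\,\|Sx\|^q=0$.
\end{proof}

\begin{theorem}\label{thm:as}
Let the $E_i$ be finite dimensional and the $C_i$ closed. Let $T$ be nonexpansive in $\|\cdot\|_q$ for some $q\in[1,\infty]$, with $\Fix T\ne\emptyset$. If $\eta<\eta^*$, then $(x^k)$ converges a.s.\ to a point of $\Fix T$.
\end{theorem}

In the proof we write $\|\cdot\|$ for $\|\cdot\|_q$ and call the sequence of draws $1,2,\ldots,m$ a \emph{sweep}. The draws are i.i.d. Hence a.s., for every $L$, the times at which $L$ consecutive sweeps begin have positive density. After the first $\kappa$ of these sweeps, every read uses values that the memory has held since their beginning. Note also that $\gamma_i<1$ for all $i$.

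\begin{proof}[Proof for $q<\infty$]
\emph{Step 1: boundedness.} Let $Z$ be a countable dense subset of $\Fix T$. For $z\in Z$, let $V^k(z)$ be given by Theorem~\ref{thm:fund} for $\Phi=\|\cdot-z\|^q$. By \eqref{eq:super} it is a nonnegative supermartingale. So a.s.\ $V^k(z)$ converges for every $z\in Z$. Since $\|x^k-z\|^q\le V^k(z)$, the iterates and the reads are a.s.\ bounded.

\emph{Step 2: the mean residual vanishes.} For bounded continuous $g$, the strong law for bounded martingale differences gives
\begin{equation}\label{eq:lln}
\frac1K\sum_{k<K}\Big(\frac{\mathbf 1_{\{i_k=i\}}}{p_i}-1\Big)g(\hx^k)\to0\qquad\text{a.s.}
\end{equation}
Apply this to a countable family that is uniformly dense in the continuous functions on each compact subset of $C$. By boundedness, \eqref{eq:lln} then holds a.s.\ for all continuous $g$ and all $i$ simultaneously. Fix an outcome that has all the almost sure properties listed so far.

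Put $\alpha=\eta/\eta^*<1$ and $A=(1-\alpha)I+\alpha T$. By the relaxation identity, Theorem~\ref{thm:fund} applies to $A$ with step $\eta^*$. For any $y\in C$, summing \eqref{eq:path} with $\phi_i=\|\cdot-y_i\|^q$ gives
\[
\sum_{i=1}^m\sum_{k<K}\frac{\mathbf 1_{\{i_k=i\}}}{p_i}\Big(\|\hx_i^k-y_i\|^q-\|A_i\hx^k-y_i\|^q\Big)\le\frac m{\eta^*}\|x^0-y\|^q .
\]
Divide by $K$ and use \eqref{eq:lln}. We find that every weak limit point $\mu$ of the measures $\frac1K\sum_{k<K}\delta_{\hx^k}$ satisfies \eqref{eq:order}. These measures live on one compact set, so Lemma~\ref{lem:order} yields
\begin{equation}\label{eq:cesaro}
\frac1K\sum_{k<K}\|S\hx^k\|\to0 .
\end{equation}

\emph{Step 3: convergence.} By \eqref{eq:cesaro}, for each $L$ the times $k$ with $\sum_{l=k}^{k+mL-1}\|S\hx^l\|>1/L$ have density zero. Choose a time $k_L$ outside this set at which $L$ sweeps begin. During these sweeps the iterates move by at most $1/L$ in total. Along a subsequence, $x^{k_L}\to\bar x\in C$. The reads in the last $L-\kappa$ sweeps then tend to $\bar x$ uniformly, and their residuals tend to zero. Hence $\bar x\in\Fix T$.

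Let $z\in Z$. At time $k_L+mL$, the last $L-\kappa$ inputs of coordinate $i$ in \eqref{eq:shadow} are uniformly close to $\|\bar x_i-z_i\|^q$, and the earlier inputs are bounded. Lemma~\ref{lem:avg}(b) gives $V^{k_L+mL}(z)\to\|\bar x-z\|^q$ along the subsequence. Since $V^k(z)$ converges, we get $\limsup_k\|x^k-z\|\le\|\bar x-z\|$. Letting $z\to\bar x$ proves that $x^k\to\bar x$.
\end{proof}

\begin{proof}[Proof for $q=\infty$]
The intersection of $C$ with a closed ball around a fixed point is a $T$-invariant product of convex sets. By Theorem~\ref{thm:fund}, all iterates, reads, and inputs lie in any such ball that contains $x^0$. Fix an outcome with arbitrarily long runs of sweeps.

\emph{Step 1: a constant limit trajectory.} Consider the pointwise limits, indexed by $k\in\ZZ$, of the sequence $(x^k,i_k,\ell(k))$ shifted by times that tend to infinity. Keep those whose draws consist entirely of sweeps. They form a nonempty compact shift-invariant set, which contains a minimal such set $\cM$. Every trajectory in $\cM$ satisfies \eqref{eq:arock}. Passing to the limit in Lemma~\ref{lem:avg}(a),(b) shows that, on such a trajectory, $x^k_i$ is an infinite convex combination of all earlier inputs of coordinate $i$, with strictly positive weights.

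Let $K_i$ be the compact set of values that coordinate $i$ takes on $\cM$. Let $\Delta$ be the largest diameter of these sets, attained by $K_i$. Choose a linear functional $\xi$ of norm at most one whose values on $K_i$ have minimum $a$ and maximum $a+\Delta$. All reads lie in $\prod_jK_j$. By nonexpansiveness, the values of $\xi$ on the inputs of coordinate $i$ lie in a closed interval of length at most $\Delta$. This interval contains $\xi(K_i)$, so it is $[a,a+\Delta]$.

Take a trajectory in $\cM$ with $\xi(x_i^0)=a$. Since the weights are positive, $\xi=a$ on all its earlier inputs of coordinate $i$, and so $\xi(x^k_i)=a$ for all $k\le0$. A limit of its backward shifts has $\xi(x_i^k)=a$ for all $k$. By minimality the same holds throughout $\cM$, and so $\Delta=0$. Thus all trajectories in $\cM$ are constant at one point $\bar x$, and \eqref{eq:arock} gives $T\bar x=\bar x$.

\emph{Step 2: convergence.} Let $\varepsilon>0$ and $L\ge\kappa$. By Step 1 there is a run of $\kappa+L$ sweeps, from a time $k_0$ to a time $k_1$, on which $\|x^k-\bar x\|\le\varepsilon$. Put $r_k=\max_{k_0\le l\le k}\|x^l-\bar x\|$, $R=\|x^0-\bar x\|$, and $\gamma=\min_i\gamma_i$. Suppose that update $k\ge k_1$ is the $n$th update of its coordinate since time $k_0+m\kappa$. Then $n>L$, and these $n$ inputs are within $r_k$ of $\bar x_{i_k}$. By Lemma~\ref{lem:avg}(b), $r_{k+1}\le r_k+2R(1-\gamma)^{n-\kappa}$. Each $n$ occurs at most once per coordinate, so
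\[
\sup_kr_k\le\varepsilon+2mR\sum_{n>L}(1-\gamma)^{n-\kappa}.
\]
Since $\varepsilon$ and $L$ are arbitrary, $x^k\to\bar x$.
\end{proof}

\begin{remark}
For scalar coordinates and $2\le q<\infty$ there is also a rate. By Clarkson's inequality, $\frac12(I+T)$ decreases $\|x-x^*\|_q^q$ by at least $2^{-q}\|Sx\|^q_q$ for $x^*\in\Fix T$. If $\eta\le\eta^*/2$, the relaxation identity and \eqref{eq:sum} give
$\sum_k\EE\|S\hx^k\|_q^q\le2^{q-1}(m/\eta)\|x^0-x^*\|_q^q$.
\end{remark}

\subsection{Linear convergence}\label{sec:lin}
\begin{theorem}\label{thm:lin}
Let $\Phi$ be separable convex, with $\Phi(Tx)\le c\,\Phi(x)$ on $C$ for some $c\in[0,1)$. If $\eta\le\eta^*$, then
\[
\EE\,\Phi(x^k)\le\Big(1-\frac{(1-c)\eta}{4m}\Big)^k\Phi(x^0).
\]
\end{theorem}

\begin{proof}
At time $k$, let $b_{i,u}\ge0$ be the $u$th most recent input of coordinate $i$ in \eqref{eq:shadow}, or zero if there is none. Put $\beta=(1-c)/2$ and
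\[
P_i=\gamma_i\sum_{u=1}^\kappa b_{i,u},\qquad Z_i=\gamma_i\sum_{u=1}^\kappa(\kappa+1-u)\,b_{i,u},\qquad U^k=\sum_i\big(v_i^k+\beta\gamma_iZ_i\big).
\]
Write $P=\sum_iP_i$ and $\hat V=\sum_i\hat v_i^k$. All values in \eqref{eq:shadow} are nonnegative and the lags are at most $\kappa$, so $v_i^k\le\hat v_i^k+P_i$. Also $Z_i\le\kappa P_i$ and $\gamma_i\kappa\le1$. Hence $U^k\le2(\hat V+P)$.

An update of coordinate $i$ with input $b$ changes $Z_i$ by $\gamma_i\kappa b-P_i$. It therefore changes $U^k$ by at most $\gamma_i[(1+\beta)b-\hat v_i^k-\beta P_i]$. The $m$ possible inputs sum to $\Phi(T\hx^k)\le c\hat V$, and $1-(1+\beta)c\ge\beta$. Thus
\[
\EE(U^{k+1}\mid\cF_k)\le U^k-\frac{\eta\beta}m(\hat V+P)\le\Big(1-\frac{\eta\beta}{2m}\Big)U^k .
\]
Since $U^0=\Phi(x^0)$ and $U^k\ge\Phi(x^k)$, the result follows.
\end{proof}

\section{Sharpness}
\subsection{The step size}
Above the threshold, some weights in Lemma~\ref{lem:avg} become negative. We show that an arbitrarily small negative weight is enough to sustain a periodic orbit.

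\begin{theorem}\label{thm:sharp}
Fix $m$, $(p_i)$, $\kappa$, and $\eta>\eta^*$. There are finite-dimensional normed spaces $E_i=C_i$, an operator $T$ that has a fixed point and is nonexpansive in every $\|\cdot\|_q$, a point $x^0$, and lags satisfying Assumption~\ref{as:main}, such that a.s.\ $(x^k)$ does not converge.
\end{theorem}

\begin{proof}
We let $T$ act on one coordinate with $p_i=p_{\min}$ and be the identity on the others. That coordinate is a.s.\ updated infinitely often, with step $\gamma=\gamma_i>\theta_\kappa$. We give it the largest possible lag, so its values satisfy \eqref{eq:scalar} with $d_n=\min\{\kappa,n\}$. If $\kappa=0$, the map $Ty=-y$ on $\RR$ proves the claim. Let $\kappa\ge1$. By the relaxation identity, a counterexample for one step size gives one for every larger step size. So we may take $\gamma$ as close to $\theta_\kappa$ as we wish.

\emph{Step 1: the impulse response.} Define $H_j$ by
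\[
\sum_{j\ge0}H_jz^j=\frac1{1-z+\gamma z^{\kappa+1}},
\]
and let $H_j=0$ for $j<0$. Then $H_0=\cdots=H_\kappa=1$ and $H_{j+1}=H_j-\gamma H_{j-\kappa}$ for $j\ge0$. At $\gamma=\theta_\kappa$, Lemma~\ref{lem:avg} shows that $H_j$ is positive and decays geometrically. The denominator thus has no zero in a closed disc of radius above one. This persists for nearby $\gamma$, where $H$ decays geometrically and depends continuously on $\gamma$ in $\ell^1$. For $\gamma>\theta_\kappa=\max_{z>0}(z-1)/z^{\kappa+1}$, the denominator has no positive zero. By Pringsheim's theorem, some $H_j$ is then negative.

Put $Q_l=\gamma\sum_{j\ge l}H_j$. Then $Q_l=1$ for $l\le0$ and $Q_l=H_{l+\kappa}$ for $l\ge0$. So $Q$ has a negative minimum. Let $l^*>0$ be the last index at which it is attained. Since $Q_l\to0$, there is $c>0$ with
\begin{equation}\label{eq:gain}
Q_{l^*+s}-Q_{l^*}\ge c\qquad\text{for all }s\ge1 .
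\end{equation}
At $\gamma=\theta_\kappa$ the sequence $(Q_n)_{n\ge0}$ is strictly decreasing. By continuity we may assume that each of $Q_0,\ldots,Q_{\kappa+1}$ is at distance at least some $\delta>0$ from every other term of this sequence.

For a bounded input $(t_n)_{n\in\ZZ}$, the \emph{response} $y_n=\gamma\sum_{j\ge0}H_jt_{n-1-j}$ solves $y_{n+1}=y_n+\gamma(t_n-y_{n-\kappa})$. If the increments $g_l=t_{-l}-t_{-l-1}$ have finite support, summation by parts gives
\begin{equation}\label{eq:parts}
y_s-y_0=\sum_lg_l\,(Q_l-Q_{l+s}).
\end{equation}

\emph{Step 2: inputs whose variation is amplified.} Let $e(d)=\sum_{l>d}|Q_l|$. Choose an integer $B>l^*$ with $cB\ge1+2\sum_{d\ge0}e(d)$, and put $\omega(u)=\sum_{b=1}^B\min\{u,b\}$. Fix $s\ge1$. For $1\le b\le B$, let $I_b$ be the integer interval $(-b,0]$ if $b\le s$, and $(-s,b-s]$ if $b>s$. In both cases,
\[
\sum_{l\in I_b}(Q_l-Q_{l+s})=\min\{s,b\}-\sum_{|s-b|<l\le\max\{s,b\}}Q_l\ \ge\ \min\{s,b\}-e(|s-b|).
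\]
Let $f_s:\ZZ\to\RR$ be an input with increments $g=\sum_{b=1}^B(\mathbf 1_{I_b}-\mathbf 1_{\{l^*\}})$. It is constant on $(-\infty,-B]$ and on $[B,\infty)$. Over any $u\ge1$ consecutive indices, the $b$th summand has a sum between $-1$ and $\min\{u,b\}$. Hence
\[
|f_s(n)-f_s(n')|\le\omega(|n-n'|).
\]
On the other hand, by \eqref{eq:gain} and \eqref{eq:parts}, the response to $f_s$ satisfies
\[
y_s-y_0\ge\omega(s)+cB-2\sum_{d\ge0}e(d)\ge\omega(s)+1 .
\]

\emph{Step 3: a periodic orbit.} Choose a multiple $N\ge8B$ of $4$ with $\gamma\,\omega(B)\sum_{j\ge N/4}|H_j|\le\frac12$. Let $\psi:\ZZ\to\ZZ$ be $N$-periodic, with steps of size at most one, and equal on $[-N/4,N/2]$ to the projection onto $[-B,B]$. For $1\le s\le N/2$, the input $f_s\circ\psi$ agrees with $f_s$ on $[-N/4,N/2]$ and differs from it by at most $\omega(B)$ elsewhere. Its response therefore still satisfies $y_s-y_0\ge\omega(s)$.

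Form the vectors $t^n=\big(f_s(\psi(n+a))\big)_{1\le s\le N/2,\ 0\le a<N}$, and let $y^n$ be their response. Both sequences are $N$-periodic. If $n$ and $n'$ are at distance $s$ modulo $N$, then
\begin{equation}\label{eq:lip}
\|t^n-t^{n'}\|_\infty\le\omega(s)\le\|y^n-y^{n'}\|_\infty .
\end{equation}
The first inequality holds in every component. The second holds in the component $(s,a)$ for which $\{n+a,n'+a\}=\{0,s\}$ modulo $N$. In particular, $(y^n)$ is not constant.

\emph{Step 4: the operator.} We add one component that leads the iteration from a single starting point onto this orbit. Let $\tilde y^n=0$ for $0\le n\le\kappa+1$ and $\tilde y^n=y^n$ for $n>\kappa+1$. For $n\ge0$ and a constant $\Lambda>0$, put
\[
z^n=(\tilde y^n,\Lambda Q_n),\qquad \tilde t^{\,n}=\tilde y^n+\frac{\tilde y^{n+\kappa+1}-\tilde y^{n+\kappa}}\gamma .
\]
Then $\tilde t^{\,0}=0$, and $\tilde t^{\,n}=t^{n+\kappa}$ for $n>\kappa+1$. Take $\Lambda\delta$ larger than the diameter of $\{\tilde t^{\,n}\}$. Then $\|\tilde t^{\,n}-\tilde t^{\,n'}\|_\infty\le\|z^n-z^{n'}\|_\infty$ for all $n,n'$. If both indices exceed $\kappa+1$ this follows from \eqref{eq:lip}, and otherwise from the last component.

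Extend $z^n\mapsto\tilde t^{\,n}$ componentwise, by McShane's formula and truncation, to a bounded map $F$ on the whole space that is nonexpansive in the maximum norm. The operator $T=(F,0)$ is nonexpansive and has a fixed point by Brouwer's theorem. Write $n^-=\max\{n-\kappa,0\}$. We have $\tilde y^{n+1}=\tilde y^n+\gamma(\tilde t^{\,n^-}-\tilde y^{n^-})$ by construction, and $Q_{n+1}=Q_n-\gamma H_n=Q_n-\gamma Q_{n^-}$. So the successive values of the coordinate, started at $z^0$, are $z^0,z^1,\ldots$, and they do not converge.
\end{proof}

\subsection{Separability}
Under any of the norms \eqref{eq:norm}, in any dimension, Theorem~\ref{thm:fund} shows that ARock with $\eta\le\eta^*$ is a.s.\ bounded when $T$ is nonexpansive and has a fixed point. This can fail for a norm that is within a factor of two of $\|\cdot\|_1$.

\begin{proposition}
Let $E_1=E_2=\ell^1$, and give the product the norm $\|(a,b)\|=\sum_{j\ge0}\max\{|a_j|,|b_j|\}$. There are a nonexpansive $T$ with $T0=0$ and a starting point such that ARock, with uniform draws and no delay, is a.s.\ unbounded for every $\eta\in(0,1]$.
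\end{proposition}

\begin{proof}
Put $z=(a+b)/2$ and $w=(a-b)/2$, so that $\|(a,b)\|=\|z\|_1+\|w\|_1$. Define
\[
T(a,b)=(t,t),\qquad t=\Big(z_0+\sum_{j\ge1}|w_j|,\ 0,\ z_1,\ z_2,\ldots\Big).
\]
This map is nonexpansive. Start from $a=b=(0,1,0,\ldots)$. The tails $(a_j)_{j\ge1}$ and $(b_j)_{j\ge1}$ remain probability vectors, and $a_0,b_0\ge0$. Let $\delta_k=\sum_{j\ge1}|w_j^k|\le1$.

An update changes only one of the two tails, so it moves that tail by at most $2(\delta_k+\delta_{k+1})$. If $\sum_k\delta_k$ were finite, both tails would converge in $\ell^1$ to one probability vector, and this vector would be invariant under the right shift. No such vector exists. Hence $\sum_k\delta_k=\infty$ on every outcome.

The sum $s_k=a_0^k+b_0^k$ satisfies $\EE(s_{k+1}\mid\cF_k)=s_k+\eta\delta_k$ and $s_{k+1}\le2s_k+1$. Given $R>0$, let $\nu$ be the first time at which $s_k>R$. Optional stopping gives $\eta\,\EE\sum_{k<\nu}\delta_k\le2R+1$. Therefore $\nu<\infty$ a.s.
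\end{proof}

\section{Necessary conditions}
We now turn to iteration \eqref{eq:classic}. The draws $i_k$ are i.i.d.\ and uniform. The initial data are a history $x^{-\tau},\ldots,x^0\in C$.

\begin{definition}\label{def:unbiased}
Delay vectors $d(k)\in\{0,\ldots,\tau\}^m$, $k\ge0$, are \emph{unbiased} if they are independent of each other and of the draws, and
\[
\sum_{k\ge0}\Prob\big(k-d_j(k)=l\big)\le1\qquad\text{for all $j$ and all }l\ge-\tau .
\]
\end{definition}

Besides i.i.d.\ delay vectors, this covers deterministic delays that reorder the states of each coordinate without repeating any. Reads may be inconsistent, and $\tau$ is arbitrary.

\begin{lemma}\label{lem:unbiased}
Let the delays be unbiased, and let $\Phi$ be separable with $\phi_j\ge0$. Suppose that the $\phi_j$ are convex or that $\eta=1$. Put $\Phi_0=\max_{l\le0}\Phi(x^l)$. Then
\[
\sum_{k<K}\EE\,\Phi(\hx^k)\le\tau\Phi_0+\sum_{k<K}\EE\,\Phi(x^k)\le\Big(\tau+\frac m\eta\Big)\Phi_0+\sum_{k<K}\EE\,\Phi(T\hx^k).
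\]
\end{lemma}

\begin{proof}
The vector $d(k)$ is independent of $x^l$ for $l\le k$. Hence $\EE\,\phi_j(\hx_j^k)=\sum_{l\le k}\Prob(k-d_j(k)=l)\,\EE\,\phi_j(x_j^l)$. Summing over $k$ and $j$ gives the first inequality. By \eqref{eq:classic},
\[
\EE\,\Phi(x^{k+1})\le\Big(1-\frac\eta m\Big)\EE\,\Phi(x^k)+\frac\eta m\,\EE\,\Phi(T\hx^k).
\]
Summing over $k$ gives the second.
\end{proof}

Both constructions below divide time into \emph{rounds} $s=-1,0,1,\ldots$, each made of $n$ \emph{segments} of length $L$. Segment $(s,a)$, for $1\le a\le n$, begins at time $(sn+a-1)L$. Round $-1$ belongs to the initial history. Reads in round $s$ use states of round $s-1$, so we can take $\tau=2nL$.

\subsection{Linear operators}
We use the Hardy--Littlewood--P\'olya theorem \cite[Chapter 2]{MOA}. It states that $u=Wv$ for some doubly stochastic $W$ if $u,v\in\RR^n$ have equal sums and, for each $s$, the sum of the $s$ largest entries of $u$ is at most that of $v$.

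\begin{lemma}\label{lem:eigen}
If $\sigma(M)>1$, there are $\lambda>1$, vectors $y^1,\ldots,y^n\in\RR^m$ that are not all zero, and doubly stochastic $n\times n$ matrices $W_1,\ldots,W_m$, such that
\[
M(Wy)^a=\lambda y^a\quad\text{for all }a,\qquad\text{where }(Wy)^a_j:=\sum_bW_j(a,b)\,y_j^b .
\]
\end{lemma}

\begin{proof}
Choose $1<\lambda<r<\sigma(M)$. Consider the diagonals of the matrices $MRM^\top-r^2R$, where $R\succeq0$ has trace one. They form a compact convex subset of $\RR^m$. If this set missed the nonnegative orthant, separation would give a diagonal $D\succeq0$ with $M^\top D^2M\prec r^2D^2$. Then $D\succ0$ and $\|DMD^{-1}\|_2<r$, a contradiction. So there is a nonzero $R=BB^\top$, with $B\in\RR^{m\times(m+1)}$, for which the rows of $B$ and $MB$ satisfy
\begin{equation}\label{eq:rows}
\|(MB)_j\|_2\ge r\|B_j\|_2\qquad\text{for all }j.
\end{equation}

Let $G$ be uniform on the unit sphere of $\RR^{m+1}$. For $0<t\le\frac12$, let $A(t)$ be the mean of $G_1$ over its upper tail of probability $t$. Then $A(t)\ge A(\frac12)>0$. Choose $\delta>0$ so small that $\lambda(A(t)+\delta)\le r(A(t)-\delta)$ for all such $t$. Partition the sphere into cells of equal measure and diameter at most $\delta$. Pick one point from each cell, and list these points and their negatives as $g^1,\ldots,g^n$. A uniform element of this list can be coupled with $G$ so that they differ by at most $\delta$. Hence, for every unit vector $u$ and $1\le s\le n/2$, the mean of the $s$ largest numbers $\langle u,g^a\rangle$ is within $\delta$ of $A(s/n)$.

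Put $z^a=Bg^a$ and $y^a=Mz^a$, and fix $j$. By \eqref{eq:rows}, for $s\le n/2$ the sum of the $s$ largest entries of $(\lambda z^a_j)_a$ is at most that of $(y_j^a)_a$. Both lists are symmetric about zero. Their totals therefore vanish, and the sums for $s$ and $n-s$ coincide. So there is a doubly stochastic $W_j$ with $(Wy)_j^a=\lambda z_j^a$ for all $a$. Thus $M(Wy)^a=\lambda y^a$. Since $B\ne0$ and $A(\frac12)>\delta$, the $z^a$ are not all zero, and hence neither are the $y^a$.
\end{proof}

\begin{theorem}[Randomized Chazan--Miranker theorem]\label{thm:CM}
Let $Tx=Mx$ on $\RR^m$, with scalar coordinates, and fix $\eta\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\sigma(M)<1$, then $\sum_k\EE\|x^k\|_2^2<\infty$ for all unbiased delays and all initial histories. In particular, $x^k\to0$ a.s.
\item[(ii)] If $\sigma(M)>1$, there are unbiased delays and an initial history with $\limsup_k\|\EE x^k\|_2^{1/k}>1$.
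\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a suitable positive diagonal $D$, the function $\Phi(x)=\|Dx\|_2^2$ satisfies $\Phi(Mx)\le c\,\Phi(x)$ with $c<1$. Lemma~\ref{lem:unbiased} shows first that $\sum_k\EE\,\Phi(\hx^k)<\infty$, and then that $\sum_k\EE\,\Phi(x^k)<\infty$.

(ii) Take $n$, $W_j$, and $\lambda$ from Lemma~\ref{lem:eigen}. At each step of segment $(s,a)$ and for each $j$, independently choose $b$ with probability $W_j(a,b)$, and read coordinate $j$ from a uniformly random state in segment $(s-1,b)$. Each state of that segment is read $\sum_aL\cdot W_j(a,b)/L=1$ time on average. So the delays are unbiased.

Let $\bar y^{s,a}$ be the average of $\EE x^l$ over segment $(s,a)$, and let $e^s=\EE x^{snL}$. Throughout segment $(s,a)$,
\[
\EE x^{k+1}=\Big(1-\frac\eta m\Big)\EE x^k+\frac\eta m\,M(W\bar y^{s-1})^a .
\]
Hence $(\bar y^s,e^{s+1})=\Gamma_L(\bar y^{s-1},e^s)$ for a linear map $\Gamma_L$ on $\RR^{m(n+1)}$. As $L\to\infty$, both the average over segment $(s,a)$ and the value at its end tend to $M(W\bar y^{s-1})^a$. So $\Gamma_L$ converges to the map
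\[
(y,e)\mapsto\Big(\big(M(Wy)^a\big)_{a=1}^n,\ M(Wy)^n\Big).
\]
By Lemma~\ref{lem:eigen}, this map has the eigenvalue $\lambda>1$. For large $L$, the spectral radius of $\Gamma_L$ therefore exceeds one, and some real vector $(\bar y^{-1},e^0)$ has an exponentially growing orbit. Every such vector is realized by an initial history.
\end{proof}

\subsection{Nonlinear operators}
In this subsection $\eta=1$, and the $C_j$ are compact metric spaces with no linear structure. We give $C$ the sum metric. Let $T:C\to C$ and $r:C\to\RR$ be continuous. For an integer $N\ge1$, define
\[
R_N:=\sup\ \frac1K\sum_{k<K}\EE\,r(\hx^k),\qquad K=N(m+\tau),
\]
where the supremum is over all $\tau$, all unbiased delays bounded by $\tau$, and all initial histories. Theorem~\ref{thm:short2}(ii) is the case $r(x)=\dist(x,Tx)$ of the following identity.

\begin{theorem}[Separable Lyapunov functions are exact]\label{thm:dual}
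With the infimum taken over continuous separable $\Phi$,
\[
\lim_{N\to\infty}R_N=R_*:=\inf_\Phi\ \max_{x\in C}\ \big[r(x)+\Phi(Tx)-\Phi(x)\big].
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} By adding constants, we may assume that $\phi_j\ge0$. Lemma~\ref{lem:unbiased} then gives $R_N\le\max[r+\Phi\circ T-\Phi]+(\max\Phi)/N$. Hence $\limsup_NR_N\le R_*$.

\emph{Lower bound.} We show that $R_N\ge R_*$ for every $N$. Evaluating at a minimizer of $\Phi$ shows that $R_*\ge\min r$. The probability measures on $C$ form a weakly compact convex set, so the minimax theorem \cite{Sion} gives
\[
R_*=\max_\mu\ \inf_\Phi\int(r+\Phi\circ T-\Phi)\,d\mu .
\]
The infimum is $-\infty$ unless $x_j$ and $T_jx$ have the same law under $\mu$ for every $j$. Hence some $\mu$ with this property has $\int r\,d\mu=R_*$.

Choose points $z^1,z^2,\ldots$ whose empirical measures converge weakly to $\mu$. For each $j$, the empirical measures of $(z^a_j)_{a\le n}$ and $(T_jz^a)_{a\le n}$ have the same limit, so their transport distance tends to zero. By Birkhoff's theorem \cite[Chapter 2]{MOA}, an optimal coupling of two such measures is given by a permutation. Thus there are permutations $\pi_j$ of $\{1,\ldots,n\}$, depending on $n$, with
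\begin{equation}\label{eq:match}
\frac1n\sum_{a=1}^n\dist\big(T_jz^{\pi_j(a)},z^a_j\big)\to0\qquad(n\to\infty).
\end{equation}
Define
\[
y^{-1,a}=Tz^a,\qquad u^{s,a}_j=y_j^{s-1,\pi_j(a)},\qquad y^{s,a}=Tu^{s,a}\qquad(s\ge0).
\]
If $\frac1n\sum_a\dist(y^{s-1,a},Tz^a)\to0$, then \eqref{eq:match} gives $\frac1n\sum_a\dist(u^{s,a},z^a)\to0$. Uniform continuity of $T$ on the compact set $C$ then gives $\frac1n\sum_a\dist(y^{s,a},Tz^a)\to0$. By induction these limits hold for each fixed $s$, and so
\begin{equation}\label{eq:ideal}
\frac1n\sum_ar(u^{s,a})\to R_*\qquad(n\to\infty).
\end{equation}

Now fix $n$, and let the initial history equal $y^{-1,a}$ throughout segment $(-1,a)$. At position $l\in\{0,\ldots,L-1\}$ of segment $(s,a)$, read coordinate $j$ from position $l$ of segment $(s-1,\pi_j(a))$. No state of a coordinate is read twice, so these deterministic delays are unbiased. With $\tau=2nL$, the first $K$ steps consist of $2N$ rounds and $Nm$ further steps.

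Let $h=\lfloor\sqrt L\rfloor$. The probability that some $h$ consecutive draws before time $K$ miss a coordinate is at most $Km(1-1/m)^h$, which tends to zero as $L\to\infty$. Outside this event, induction on $s<2N$ shows that in segment $(s,a)$ the reads equal $u^{s,a}$ from position $sh$ on, and the states equal $y^{s,a}$ from position $(s+1)h$ on. The remaining steps form a vanishing fraction of the first $K$. Letting $L\to\infty$, we obtain
\[
R_N\ge\frac1{2N}\sum_{s=0}^{2N-1}\frac1n\sum_ar(u^{s,a}).
\]
Letting $n\to\infty$ and using \eqref{eq:ideal} completes the proof.
\end{proof}

\section{Conclusion}
Below the step size $\eta^*$, each coordinate of ARock averages its inputs and never overuses one, so the algorithm inherits every separable convex Lyapunov function of the operator. This places the Euclidean, maximum-norm, $\ell^1$, and entropic settings in one theory, and $\eta^*$ is the exact limit of that theory. For the classical iteration with unbiased delays, separable Lyapunov functions are also necessary in the sense of Theorems~\ref{thm:CM} and~\ref{thm:dual}. They play the role for randomized asynchrony that maximum norms play for deterministic asynchrony.

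\end{document}
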